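# An Exponential Separation between Concave Branch-and-Bound and Branch-and-Cut for Fixed-Charge Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program with fixed charges can be solved as a separable concave program or as a mixed-integer program. Shectman and Sahinidis observed that the first route can be faster. This paper proves that its advantage can be exponential. We construct fixed-charge programs with $O(n)$ variables and constraints that their branch-and-bound algorithm, run without its optional preprocessing and domain reduction, solves exactly with $O(n)$ linear programs. Every branch-and-cut proof of optimality for the standard mixed-integer formulation has size $2^{\Omega(n)}$. The proof may branch on arbitrary linear disjunctions of the integer variables and may use disjunctive cuts of any rank derived from those variables. A second family, solved with $O(n^2)$ linear programs, is exponentially hard for every fixed mixed-integer convex model of a single fixed charge that has bounded integer variables and is applied term by term. The data of both families are exponentially large, but have polynomial encoding length.

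**Key words:** Global optimization, concave programming, fixed charges, branch-and-bound, branch-and-cut, lower bounds.

## 1. Introduction

We consider the fixed-charge program

$$\text{(FCP):}\qquad \min\ f(x)=c_0+\sum_j \big(c_j\,\sigma(x_j)+c'_jx_j\big)\quad\text{subject to } x\in D\cap C .$$

Here $D$ is a polyhedron, $C=\prod_j[l_j,u_j]$ is a bounded box, $c_j\ge 0$, and $l_j=0$ whenever $c_j>0$. The function $\sigma$ equals $1$ at positive arguments and $0$ otherwise.

FCP has two classical treatments. One attaches a binary variable to each fixed charge and applies branch-and-cut. The other regards $f$ as a separable concave function and applies rectangular branch-and-bound, as introduced by Falk and Soland [12]. Shectman and Sahinidis [17] gave a finite algorithm of the second kind. On a process planning problem, their implementation needed 5,237 nodes, against 13,289 for a mixed-integer code (see also [15]). They proposed concave programming as an alternative to integer programming for such models, and it continues to be used in this way [3].

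It has not been clear whether the advantage goes beyond implementation. Both methods start from the convex envelope of $f$ over $C$ [7]. The concave method gains a steeper secant when an interval shrinks, but branch-and-cut can also tighten bounds and coefficients. In addition, branch-and-cut has cutting planes and general disjunctions, which the concave method lacks. One might expect an ideal branch-and-cut algorithm to match any run of the concave algorithm with polynomial overhead.

We show that it cannot. For positive integers $n$ and $k$, we construct a program $\mathrm{FCP}(n,k)$ with $O(n)$ variables and constraints, and with encoding length polynomial in $n$ and $k$. It has two properties.

1. The basic algorithm of [17], without its optional preprocessing and domain reduction, solves $\mathrm{FCP}(n,k)$ exactly with $O(kn)$ linear programs. This holds for every value of its parameter, every node order and every way of breaking ties (Theorem 1).
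2. Fix a mixed-integer convex model of $\sigma$ with bounded integer variables, and use it for each fixed charge. Once $k$ reaches a constant depending only on the model, every branch-and-cut proof of optimality whose disjunctions involve only the integer variables has size greater than $\frac13(2/\sqrt3)^n$. For the standard model, $k=1$ suffices (Theorem 2).

The comparison gives integer programming a large benefit. The concave method must follow its published branching rule and uses no cuts. Branch-and-cut may choose the best disjunctions and cuts, with arbitrary coefficients, and pays nothing for finding them.

Section 2 defines the two methods, and Section 3 constructs the programs. Section 4 follows the concave algorithm through its run. Section 5 proves the lower bound. Section 6 discusses related work and the scope of the results.

## 2. Algorithms

### 2.1. The Concave Algorithm

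The *LP of a box* $C'\subseteq C$ minimizes, over $D\cap C'$, the sum of the secants of the terms of $f$ over their intervals. An infeasible LP has value $+\infty$. The *gap* of a variable at a point is the value of its term minus the value of its secant. A variable with a fixed charge is *nonlinear* on $C'$ if its interval is $[0,u]$ with $u>0$.

ALGORITHM 1 (Shectman and Sahinidis [17, Section 2]). Fix an integer $N\ge2$. Start with $U=+\infty$ and a list containing $C$, at level 0. While the list is nonempty, do the following.

**Step 1.** Remove a box from the list and solve its LP. If it is feasible, let $x^{\rm LP}$ be a basic optimal solution. If $f(x^{\rm LP})<U$, make $x^{\rm LP}$ the incumbent and set $U=f(x^{\rm LP})$.

**Step 2.** If the LP value is at least $U$, discard the box. Otherwise split it by Operation 1 and add both children to the list.

OPERATION 1. PARTITIONING.

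> If the level of the box is a multiple of $N$, bisect a longest interval of a nonlinear variable. Otherwise choose a variable with largest gap at $x^{\rm LP}$. Split its interval at the incumbent's coordinate if the incumbent lies in the box and that coordinate is interior to the interval. In all other cases split it at the midpoint.

The original statement selects a box of least lower bound and has further tests that can only shorten the run. Our analysis permits any selection.

### 2.2. Mixed-Integer Formulations

A *model of the fixed charge* is a convex set $\Phi$ of points $(x,\eta,e,\zeta)$, where $x,\eta$ are scalars and $e,\zeta$ are vectors, such that $\zeta$ is bounded on $\Phi$ and

$$\min\{\eta:\ (x,\eta,e,\zeta)\in\Phi,\ \zeta\text{ integer}\}=\sigma(x)\qquad(0\le x\le1).$$

The *$\Phi$-formulation* of FCP replaces each $\sigma(x_j)$ with $c_j>0$ by a variable $\eta_j$. It requires $(x_j/u_j,\eta_j,e_j,\zeta_j)\in\Phi$ with $\zeta_j$ integer. The *standard model* is $0\le x\le\eta=\zeta\le1$.

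For each integer $\zeta$, the values $x$ such that $(x,1,e,\zeta)\in\Phi$ for some $e$ form an interval. Finitely many of these intervals cover $(0,1]$. Hence one of them contains $(0,2^{1-k}]$ for some integer $k\geq1$. Let $k(\Phi)$ be the least such $k$. For the standard model, $k(\Phi)=1$.

### 2.3. Branch-and-Cut

Consider a convex relaxation of a mixed-integer set, and let $\zeta$ now denote the vector of all its integer variables. A *refutation* is a finite tree that starts from this relaxation, grows by the following operations, and has an empty relaxation at every leaf.

OPERATION 2. BRANCHING.

> Choose linear inequalities in $\zeta$ such that every integer vector satisfies at least one. Create one child for each inequality by adding it to the current relaxation.

OPERATION 3. CUTTING.

> Choose arbitrary sets $Y_1,\dots,Y_p$ that cover the integer vectors. Choose a linear inequality in all the variables that is valid, for each $j$, on the part of the current relaxation where $\zeta\in\operatorname{conv}Y_j$. Create one child by adding it. This cut has $p$ *terms*.

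The *size* of a refutation is its number of leaves plus the total number of terms of its cuts.

Two terms suffice for all split cuts, including Gomory mixed-integer, mixed-integer rounding and lift-and-project cuts. They also suffice to replace $x_j\le u_j\zeta_j$ by $x_j\le u'\zeta_j$ in the standard formulation once $x_j\le u'$ is known. A bound implied by the relaxation needs one term.

A *proof that the optimum exceeds $c$* is a refutation of the relaxed formulation with the added constraint that the objective be at most $c$. A branch-and-cut proof of optimality gives such a proof for every $c$ below the optimum, even if its cuts use the value of an incumbent.

## 3. A Family of Fixed-Charge Programs

The programs contain two switching networks. One receives a multiple of a signal $t$, the other its negative, and their remaining inputs are zero. The value of a switch is at most that of the input it selects. Both networks are asked for a positive output. This is impossible, because one of them has no positive input.

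The concave algorithm will branch on the sign of $t$ and then bound the switches of that network one at a time. The costs are chosen so that Operation 1 takes these steps in order.

### 3.1. The Core Polytope

Put

$$d=4n+1,\quad \nu=6d,\quad T=2^{n+6},\quad Q=8Td,\quad M=16\nu Q,\quad S=4\nu Q+2 .$$

A *gate* is a triple $v=(h,i,a)$ with *side* $h\in\{1,2\}$, *layer* $i\in\{1,\dots,d\}$ and *position* $a\in\mathbb Z_3$. There are $\nu$ gates. For $i\ge2$, let $\pi_i$ be the permutation $a\mapsto a+1$ if $i$ is even, and $a\mapsto-a$ if $i$ is odd.

The core variables are $t,q,s,x_0$ and, for each gate, $\xi_v,x_v$ and two *selectors* $z_v,\bar z_v$. Write $t_1=t$ and $t_2=-t$. The *inputs* of $v=(h,i,a)$ are

$$(I_v,\bar I_v)=\begin{cases}(0,\ 8Tt_h),& i=1,\\ \big(\xi_{(h,i-1,a)},\ \xi_{(h,i-1,\pi_i^{-1}(a))}\big),& i\ge2 .\end{cases}$$

The *core polytope* $D_1$ is defined by the following constraints, for all gates $v=(h,i,a)$ and both sides $h$:

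$$|t|\le d,\qquad 0\le q\le Q,\qquad |\xi_v|\le q, \tag{1}$$

$$z_v,\bar z_v\ge0,\qquad z_v+\bar z_v=2,\qquad \xi_v\le I_v+Qz_v,\qquad \xi_v\le \bar I_v+Q\bar z_v, \tag{2}$$

$$T\xi_{(h,d,0)}\ge 2q-Q, \tag{3}$$

$$x_0=M+t,\qquad x_v=M+\xi_v+t_h-d-i,\qquad s=4\nu(Q-q). \tag{4}$$

On $D_1$, every input lies in $[-Q,Q]$, and $x_0$ and all $x_v$ lie in $[M/2,3M/2]$.

### 3.2. The Feasible Set and the Objective

Let $J=(k+2)(\nu+1)$ and $\Gamma=2^{J+k+1}M$. We add one variable $g$ and abbreviate $\theta=1-g/\Gamma$. The polytope $D$ is obtained by multiplying the constant terms of (1)–(4) by $\theta$ and requiring $0\le g\le\Gamma$. Thus $D$ is a pyramid. Its base is $D_1$, at $g=0$. At its *apex*, $g=\Gamma$ and all core variables vanish.

The box $C$ is given by

$$x_0,x_v\in[0,2^kM],\qquad z_v,\bar z_v\in[0,2],\qquad s\in[0,S],\qquad g\in[0,3\Gamma/2],$$

together with $|t|\le d$, $0\le q\le Q$ and $|\xi_v|\le Q$. It contains $D$.

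After multiplication by $\Gamma$, the constraints of $D$ have integer data. Let $a_{\max}$ be the largest absolute value of a coefficient, and put $\Lambda=((4\nu+5)a_{\max})^{4\nu+5}$. There are $4\nu+5$ variables, so $\Lambda$ bounds every subdeterminant of the constraint matrix, with variable bounds included.

Define $\psi_u(x)=u\,\sigma(x)-x$ and

$$w_v=1-\frac{2i}{M}\ \ \text{for } v=(h,i,a),\qquad \Pi=\Big(\tfrac74+\sum_v w_v\Big)M,\qquad G=12\nu M\Lambda .$$

The program $\mathrm{FCP}(n,k)$ minimizes over $D\cap C$ the function

$$\begin{aligned}f={}&\tfrac54\psi_{2M}(x_0)+\sum_v w_v\psi_{2M}(x_v)+MS\sum_v\big(\psi_2(z_v)+\psi_2(\bar z_v)\big)+\tfrac M2\psi_S(s)\\&+G\psi_\Gamma(g)+\sum_v z_v+(\nu+1)q-\Pi\theta .\end{aligned}\tag{5}$$

There are $72n+21$ fixed charges, and every number in the data has $O(kn^2)$ bits. The value of $f$ at the apex is zero. Note that $\Pi\le2\nu M$.

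## 4. Behavior of the Concave Algorithm

The secant of $\psi_u$ over $[0,u']$ is $(u/u'-1)x$, and its gap at $x>0$ is $u(1-x/u')$. In particular, the secant is $0$ over $[0,u]$ and is $x$ over $[0,u/2]$. Over an interval with positive lower end, the secant is $u-x$ and there is no gap.

Call a box *regular* if its bounds are integers and the interval of $g$ is $[0,u]$ with $0<u\le3\Gamma/4$. Its *core LP* is its LP with $g=0$ added.

LEMMA 1.

*(a) The apex is the unique solution of the LP of $C$.*

*(b) If the lower bound of $g$ in a box is positive, the LP value of the box is nonnegative.*

*(c) The LP of a regular box has negative value if and only if its core LP does. In that case, every basic optimal solution has $g=0$ and solves the core LP.*

*Proof.* Every secant of $\psi_{2M}$ is at least $-x$ on its interval, and $x_0,x_v\le2M\theta$ on $D$. The secants of $\psi_2$ and $\psi_S$ are nonnegative. Hence, in any LP, the terms other than the one arising from $G\psi_\Gamma$ sum to at least

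$$-\big(\nu+\tfrac54\big)2M\theta-\Pi\theta\ \ge\ -4\nu M\theta .$$

For (a), the remaining term is $-Gg/3=-G\Gamma/3+G\Gamma\theta/3$. Since $G\Gamma/3>4\nu M$, the minimum is $-G\Gamma/3$, attained only at $\theta=0$.

For (b), the remaining term is $G\Gamma\theta\ge4\nu M\theta$.

For (c), the remaining term is at least $Gg/3$. By Cramer's rule, a basic solution with $g>0$ has $g\ge1/\Lambda$. Its value is therefore at least $G/(3\Lambda)-4\nu M=0$. □

Call a regular box *plain* if every selector has the interval $[0,2]$, the interval of $s$ is $[0,S]$ or $[S/2,S]$, and every $x_v$ has an interval $[0,u_v]$ with $u_v\ge M$. A gate is *halved* if the interval of $x_v$ is $[0,M]$.

LEMMA 2. *Every optimal solution of the core LP of a plain box has $q=0$, $\xi=0$ and $z=0$.*

*Proof.* Fix a value of $t\in[-d,d]$ allowed by the interval of $x_0$. The point with this $t$ and with $q=0$, $\xi=0$, $z=0$ satisfies (1)–(3). By (4) it has $x_v\le M-1$ and $s=S-2$, so it lies in the box.

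For fixed $t$, the LP objective is, up to a constant,

$$\sum_v\mu_v\xi_v+\sum_vz_v+Wq,\qquad |\mu_v|\le1,\quad W\ge\nu+1 .$$

By (1) this is at least $\sum_v z_v+q$. Hence the point just described is the only minimizer for this $t$. □

Bisecting the interval $[0,2M]$ of $x_0$ gives the child $[0,M]$, where $t_1\le0$ on the core, and the child $[M,2M]$, where $t_2\le0$. We say that side 1 is *active* in the first child and its descendants, and that side 2 is active in the second.

LEMMA 3. *Consider a regular box in which side $h$ is active, and let $v=(h,i,a)$. Suppose that $x_v$ has the interval $[M,2M]$, that every other $x_u$ has $[0,M]$ or $[0,2M]$, and that all gates of side $h$ in layers below $i$ are halved. Suppose also that $s$ and the selectors have their initial intervals.*

*Then, at every optimal solution of the core LP, any variable of largest gap is $z_v$ or $\bar z_v$. Bisecting either of them produces two boxes whose core LPs have nonnegative value.*

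*Proof.* Every feasible point of the core LP satisfies $\xi_v\ge\max\{I_v,\bar I_v\}+1$. For $i\ge2$ this follows from $x_v\ge M\ge x_u$, where $u$ is any gate of the preceding layer on side $h$. For $i=1$ it follows from $\xi_v\ge d+1-t_h$ and $t_h\le0$. By (2),

$$z_v\ge1/Q,\qquad \bar z_v\ge1/Q. \tag{6}$$

Next we show that $z_u=0$ for all $u\ne v$ at an optimum. Fix $t$ and put $b=d+i-t_h\in[1,3d]$, so that $q\ge\xi_v\ge b$. Up to a constant, the objective is

$$\sum_{u\text{ halved}}w_u\xi_u-w_v\xi_v+\sum_uz_u+(\nu+1)q .$$

Substitute $z_v\ge(\xi_v-I_v)/Q$. The input $I_v$ is either zero or the value of a halved gate. The resulting coefficients $\mu_u$ of the $\xi_u$ therefore satisfy $\mu_v\in[-1,0]$ and $\mu_u\in[0,1]$ for $u\ne v$. By (1), the objective is at least

$$\sum_{u\ne v}z_u+\Big(\nu+1-\sum_u|\mu_u|\Big)b. \tag{7}$$

Consider the point with

$$q=\xi_v=b,\qquad z_v=(b-I_v)/Q,\qquad \xi_u=-b,\quad z_u=0\quad(u\ne v).$$

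It satisfies (1), the bounds of the box, and (2) for $u\neq v$. For $v$ itself, $0\le Qz_v\le2b$ and $b-\bar I_v\le b+Q\le2Q-2b\le Q\bar z_v$. Constraint (3) holds because $-Tb\ge-3Q/8\ge2b-Q$. The objective at this point equals the second term of (7). Thus every optimum has $z_u=0$ for $u\ne v$.

At an optimum, the other selectors and $g$ therefore have no gap. By (6), the gaps of $z_v$ and $\bar z_v$ are $MS(2-z_v)$ and $MS(2-\bar z_v)$, so one of them is at least $MS$. Each remaining gap is at most the corresponding fixed charge, which is at most $\max\{5M/2,MS/2\}<MS$.

After the bisection, the secant of the bisected term is $MSz_v$ or $MS\bar z_v$. By (6), it is at least $MS/Q>\Pi$. All other terms of the core objective, apart from $-\Pi$, are nonnegative. □

THEOREM 1. *The optimal value of $\mathrm{FCP}(n,k)$ is zero. For every $N\ge2$, every selection order, every choice of basic optimal solutions and every tie-breaking rule, Algorithm 1 terminates with a global minimizer after solving at most $4(k+2)(24n+7)+1$ linear programs.*

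*Proof.* By Lemma 1(a), the apex becomes the incumbent at the root, and $U=0$. We analyze the run with this incumbent held fixed. We shall obtain a finite tree whose leaves all have nonnegative LP value. This shows that the apex is optimal, so the incumbent indeed never changes.

At the root, $g$ has the longest interval and is bisected. The upper child is discarded by Lemma 1(b). The lower child is regular and excludes the apex, so all later splits are bisections.

Every later bisection of $g$ has the same effect: the upper child is discarded, and the lower child has the same core LP as its parent. We set these steps aside for now and follow the largest-gap steps, using Lemma 1(c). If a box is discarded earlier than described, the tree only becomes smaller.

*Stage 1: reduction to $[0,2M]$.* By Lemma 2, the solution in a plain box has $x_v\in[M-3d,M-1]$ and $|x_0-M|\le d$. The selectors have no gap. As long as $s$ has not been split, its gap is $M$.

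Any of the variables $x_0,x_v$ whose upper bound is at least $4M$ has gap at least $\frac32M-3d$. With upper bound $2M$, the gap of $x_0$ is within $\frac54d$ of $\frac54M$, and the gap of $x_v$ is at most $M+3d$.

The algorithm therefore first reduces all these upper bounds to $2M$, in $(k-1)(\nu+1)$ steps. Each upper child has an infeasible core LP. It then bisects $x_0$. Consider either child, and let $h$ be its active side.

*Stage 2: the active side.* In the core objective, the coefficient of $t_h$ is $\frac54$, plus the weights $w_v$ of the halved gates of side $h$, minus the weights of the halved gates of the other side. The two sides have the same weights. The coefficient is thus positive if no gate of the other side is halved, or if every gate of side $h$ is halved. One of these conditions holds in each plain box met below. By Lemma 2 and its proof, the solution then has $t_h=-d$.

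At this solution, an unhalved gate in layer $i$ of side $h$ has gap

$$w_v(M+2d+i)=M+2d-i-\frac{2i(2d+i)}M .$$

This exceeds $M$ and decreases strictly with $i$. An unhalved gate of the other side has gap $w_v(M+i)$, which lies strictly between $M/2$ and $M$. The gaps of $x_0$ and of the halved gates are at most $6d$.

The algorithm therefore bisects the variables $x_v$ of side $h$, layer by layer. Each lower child is plain. Each upper child satisfies the hypotheses of Lemma 3 and is disposed of by at most one more largest-gap step. This stage takes at most $\nu$ steps.

*Stage 3: the variable $s$.* The largest gap is now that of $s$, which is bisected. Since the gate $(h,d,0)$ is halved, $\xi_{(h,d,0)}\le3d$. By (3), $q\le11Q/16$, and hence $s\ge4\nu$.

In the lower child, the term $(M/2)s$ is at least $2\nu M\ge\Pi$, so that child is discarded. The upper child is plain. In it, $s$ has no gap and contributes

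$$\tfrac M2(S-s)=M+2\nu Mq. \tag{8}$$

*Stage 4: the other side.* The remaining $\nu/2$ variables $x_v$ are now bisected. In an upper child, $x_v\ge M$ and (4) imply $q\ge\xi_v\ge1$. By (8), that child is discarded.

When all gates are halved, the terms in $t$ from the two sides cancel, and the core LP has value

$$\tfrac54(M-d)+\sum_{v=(h',i,a)}w_v(M-d-i)+M-\Pi\ \ge\ \tfrac M2-\tfrac54d-2\nu d\ >\ 0 .$$

The last box is therefore discarded too.

In total there are at most

$$(k-1)(\nu+1)+1+2\big(\nu+1+\tfrac\nu2\big)=J$$

largest-gap steps, and fewer than $J$ on any one path.

It remains to account for the longest-interval steps. Since $N\ge2$, no two are consecutive, so a path contains at most $J$ of them. After at most $J$ bisections, the upper bound of $g$ is still an integer and is at least $3\cdot2^kM$. This exceeds the length of every other nonlinear interval. By induction along each path, every such step bisects $g$, and its lower child is regular.

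Each longest-interval step is followed by a largest-gap step in its lower child. There are thus at most $2J$ splits and at most $4J+1$ boxes. □

## 5. A Lower Bound for Branch-and-Cut

### 5.1. A Reduced System

Let $P$ be the polytope in continuous variables $X_v$, one per gate, and variables $y_{h,i}\in[0,1]$, for $h=1,2$ and $2\le i\le d$, defined by

$$\begin{gathered}
|X_v|\le T,\qquad X_{(1,1,0)}+X_{(2,1,0)}=0,\qquad X_{(h,1,1)}=X_{(h,1,2)}=0,\qquad X_{(h,d,0)}\ge1,\\
X_{(h,i,a)}\le X_{(h,i-1,a)}+2Ty_{h,i},\qquad X_{(h,i,\pi_i(a))}\le X_{(h,i-1,a)}+2T(1-y_{h,i}).
\end{gathered}\tag{9}$$

Refutations of $P$ are defined as in Section 2.3, with $y$ as the integer variables. Their disjunctions need only cover $\{0,1\}^{8n}$.

LEMMA 4. *Let $k\ge k(\Phi)$. A proof that the optimum of the $\Phi$-formulation of $\mathrm{FCP}(n,k)$ exceeds $-M/4$ yields a refutation of $P$ of no greater size.*

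*Proof.* Map $(X,y)\in P$ to the point with

$$g=0,\qquad q=Q,\qquad \xi=8dX,\qquad t=dX_{(1,1,0)}/T,\qquad z_{(h,i,a)}=2y_{h,i}\quad(i\ge2).$$

In layer 1, put $z_{(h,1,0)}=2$ and $z_{(h,1,1)}=z_{(h,1,2)}=0$. Let $\bar z=2-z$, and define the remaining variables by (4), so that $s=0$. Constraints (1)–(3) follow directly from (9).

We extend this affine map to the variables of $\Phi$.

- For $s$ and $g$, use a fixed point of $\Phi$ with $x=\eta=0$ and integer $\zeta$.
- For the selectors, interpolate between that point and a point with $x=\eta=1$ and integer $\zeta$.
- The ratios $x_0/(2^kM)$ and $x_v/(2^kM)$ lie in $[2^{-k-1},3\cdot2^{-k-1}]$. Since $k\ge k(\Phi)$, both ends of this interval lift to $\Phi$ with $\eta=1$ and the same integer $\zeta$. Interpolate between these two lifts.

We obtain an affine map from $P$ into the relaxed formulation. Its integer coordinates $\zeta(y)$ depend only on $y$, and they are integers when $y$ is binary.

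On the image, the terms arising from $\psi_2$, $\psi_S$ and $\psi_\Gamma$ vanish. The objective equals

$$-\tfrac M2-\tfrac54t+\sum_{v=(h,i,a)}w_v(d+i-\xi_v)+\sum_vz_v+(\nu+1)Q\ \le\ -\tfrac M2+4\nu Q=-\tfrac M4 .$$

Now compose every inequality of the given proof with the map. Replace each set $Y_j$ by $\{y\in\{0,1\}^{8n}:\zeta(y)\in Y_j\}$, and drop empty sets. Each new relaxation maps into the corresponding old one. Hence every step remains valid and every leaf remains empty. □

### 5.2. Routings

A *routing* is a vector $\omega\in\{0,1\}^{8n}$ of values for $y$. It joins the gate $(h,i-1,a)$ to $(h,i,a)$ if $\omega_{h,i}=0$, and to $(h,i,\pi_i(a))$ otherwise. This divides each side into three paths. The one starting at $(h,1,0)$ is the *signal path* of side $h$. A routing is *admissible* if neither signal path ends at position 0.

The six gates of layer $2n+1$ are the *middle gates*. From now on $u$ ranges over them. Let $\Omega_u$ be the set of admissible routings in which a signal path passes through $u$.

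Each side has an *upstream block*, with layers $2,\dots,2n+1$, and a *downstream block*, with layers $2n+2,\dots,4n+1$. In each block, collect the $n$ bits of the even layers in one group and the $n$ bits of the odd layers in another. This gives eight groups.

A *product set* is a set $R=A_1\times\dots\times A_8$ of routings, with one factor $A_j\subseteq\{0,1\}^n$ for each group. Put $m=\lfloor2\cdot3^{n/2}\rfloor+1$. For a positive integer $\rho$, say that $R$ has *rank* $\rho$ if every factor has at least $\rho m$ elements.

LEMMA 5. *A product set of rank 1 meets every $\Omega_u$.*

*Proof.* It suffices to show that each block can send any position $a$ to any position $a'$. The four blocks can then be chosen independently.

Let $\alpha\in A$ and $\beta\in B$ be the even and odd bits of a block, and put $c_j=(-1)^{\beta_j+\dots+\beta_n}$. The map $\beta\mapsto c\in\mathbb Z_3^n$ is injective. The block sends $a$ to $c_1a+\langle\alpha,c\rangle$.

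For either nontrivial character $\chi$ of $\mathbb Z_3$, the Cauchy–Schwarz inequality and orthogonality of characters on $\mathbb Z_3^n$ give

$$\Big|\sum_{\alpha\in A}\sum_{\beta\in B}\chi\big(c_1a+\langle\alpha,c\rangle-a'\big)\Big|\le\sqrt{3^n|A||B|}.$$

The number of pairs that send $a$ to $a'$ is therefore at least $\frac13\big(|A||B|-2\sqrt{3^n|A||B|}\big)$. This is positive because $|A||B|>4\cdot3^n$. □

LEMMA 6.

*(a) Let $R$ have rank $\rho_1+\rho_2$, and let $\ell$ be affine in $y$. There are product sets $R^-,R^+\subseteq R$, of ranks $\rho_1,\rho_2$, such that $\ell(\omega^-)\le\ell(\omega^+)$ for all $\omega^-\in R^-$ and $\omega^+\in R^+$.*

*(b) Let $R$ have rank $\rho_1+\dots+\rho_p$ and be covered by $p$ halfspaces. For some $j$, the $j$th halfspace contains a product subset of $R$ of rank $\rho_j$.*

*Proof.* The function $\ell$ is a sum of functions of the separate groups. Sort each factor by its summand. Take its first $\rho_1m$ elements for $R^-$ and the rest for $R^+$. This proves (a).

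For (b), write the first halfspace as $\ell\ge0$, and apply (a) with $R^+$ of rank $\rho_1$. Either $\ell\ge0$ on $R^+$, or $\ell<0$ throughout $R^-$. In the second case, the other halfspaces cover $R^-$, and induction applies. □

### 5.3. Fractional Points That Survive

We use three kinds of vectors indexed by the gates.

- $E$ is the indicator vector of layers $2n+1,\dots,d$.
- $\Delta(\omega)$ is the indicator vector of the signal path of side 1, minus that of side 2.
- $Z_u(\omega)$ is the indicator vector of the path of $\omega$ from $u$ to the last layer, with $u$ included.

Put $\lambda=2/T$. For a product set $R$ and $r\ge0$, let $\mathcal W(R,r)$ consist of all points

$$y=(1-6\lambda)\,\omega+\lambda\sum_u\omega^u,\qquad X=E-\sum_uZ_u(\omega^u)+(1-6\lambda)\,\tau\,\Delta(\omega), \tag{10}$$

where $\omega\in R$ is admissible, $\omega^u\in R\cap\Omega_u$ for each $u$, and $|\tau|\le r$. By Lemma 5, this set is nonempty when $R$ has rank 1.

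LEMMA 7. *If $r\le T-2$, then $\mathcal W(R,r)\subseteq P$.*

*Proof.* The vector $E-\sum_uZ_u(\omega^u)$ has entries in $[-2,1]$. It vanishes in layers $1,\dots,2n+1$. It equals 1 at the gates $(h,d,0)$, where $\Delta(\omega)$ vanishes. This gives the first line of (9).

Each constraint in the second line has the form $X_{v'}-X_v\le2T|y_{h,i}-b|$, where the bit value $b$ joins $v$ to $v'$. We have

$$|y_{h,i}-b|=(1-6\lambda)\,|\omega_{h,i}-b|+\lambda\sum_u|\omega^u_{h,i}-b| .$$

The last term of $X$ contributes zero to $X_{v'}-X_v$ if $\omega_{h,i}=b$, and at most $(1-6\lambda)T$ otherwise. For $i\le2n+1$ there is no other contribution.

For $i>2n+1$, the contribution of $E$ is zero. That of $-Z_u(\omega^u)$ is zero if $\omega^u_{h,i}=b$, and at most $1\le2T\lambda$ otherwise. □

Let $L(X,y)$ be affine, with coefficient vector $\mathbf a$ on $X$. Define

$$\ell(\omega)=L(E,\omega),\qquad \varphi(\omega)=\mathbf a\cdot\Delta(\omega),\qquad \delta_u(\omega)=\mathbf a\cdot Z_u(\omega).$$

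For $R$ of rank 1, define

$$\kappa(L,R)=\frac1{1-6\lambda}\sum_u\ \max_{\omega\in R\cap\Omega_u}\big(\delta_u(\omega)-\lambda\ell(\omega)\big).$$

This number does not increase when $R$ shrinks. At the point (10), the value of $L$ is

$$(1-6\lambda)\big(\ell(\omega)+\tau\varphi(\omega)\big)-\sum_u\big(\delta_u(\omega^u)-\lambda\ell(\omega^u)\big).$$

Hence $L\ge0$ on $\mathcal W(R,r)$ if and only if

$$\ell(\omega)-\kappa(L,R)\ \ge\ r|\varphi(\omega)|\qquad\text{for all admissible }\omega\in R. \tag{11}$$

LEMMA 8. *Let $r\ge1/\lambda$, and suppose that $\ell(\omega)-c\ge r|\varphi(\omega)|$ for all admissible $\omega$ in a product set $R$. Then, for $\omega,\omega'\in R\cap\Omega_u$,*

$$|\delta_u(\omega)-\delta_u(\omega')|\le\lambda\big(\ell(\omega)+\ell(\omega')-2c\big).$$

*Proof.* Exchange the downstream blocks of $\omega$ and $\omega'$ on the side of $u$. The resulting routings $\tilde\omega,\tilde\omega'$ lie in $R\cap\Omega_u$. Since $\ell$ is affine, $\ell(\tilde\omega)+\ell(\tilde\omega')=\ell(\omega)+\ell(\omega')$.

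The exchange alters only the part of the signal path after $u$. Therefore

$$|\varphi(\omega)-\varphi(\tilde\omega)|=|\varphi(\omega')-\varphi(\tilde\omega')|=|\delta_u(\omega)-\delta_u(\omega')| .$$

Adding the hypothesis for the four routings gives

$$2\big(\ell(\omega)+\ell(\omega')-2c\big)\ge2r|\delta_u(\omega)-\delta_u(\omega')| .$$

The claim follows from $1/r\le\lambda$. □

The next lemma is the main step. A cut costs only one unit of rank per term and an additive constant in $r$, whatever its coefficients.

LEMMA 9. *Let $R$ have rank $\rho+p$, where $\rho\ge1$, and let $T/2+24\le r\le T-12$. Let $P'\subseteq P$ be a polytope containing $\mathcal W(R,r)$, and let $L\ge0$ be a cut for $P'$ with $p$ terms. Then $L\ge0$ on $\mathcal W(R',r-24)$ for some product set $R'\subseteq R$ of rank $\rho$.*

*Proof.* Let $Y_1,\dots,Y_p\subseteq\{0,1\}^{8n}$ be the sets of the cut, which we may assume nonempty. For each $j$ there is an affine function $L_j$, nonnegative on $P'$, such that $L-L_j$ depends only on $y$ and is nonnegative on $Y_j$.

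If $P'$ meets $\{y\in\operatorname{conv}Y_j\}$, this is the affine form of Farkas' lemma. Otherwise some affine function $H(y)$ is nonnegative on $P'$ and at most $-1$ on $Y_j$. We then take $L_j=L+b(1+H)$, with $b\ge0$ so large that $L+b\ge0$ on $P'$.

The functions $L_j$ and $L$ have the same $\varphi$ and $\delta_u$. Write $\ell_j(\omega)=L_j(E,\omega)$ and $\kappa_j=\kappa(L_j,R)$, and number the terms so that $\kappa_1\le\dots\le\kappa_p$. Since $\ell_j\le\ell$ on $Y_j$, applying (11) to $L_j$ gives

$$\ell(\omega)-\kappa_j\ge r|\varphi(\omega)|\qquad\text{for admissible }\omega\in R\cap Y_j. \tag{12}$$

Put $r'=r-24\ge1/\lambda$. We construct product sets $R=R_0\supseteq R_1\supseteq\dots\supseteq R_p$, with $R_j$ of rank $\rho+p-j$, such that

$$\ell(\omega)-\kappa(L,R_j)\ge r'|\varphi(\omega)|\qquad\text{for admissible }\omega\in R_j\cap(Y_1\cup\dots\cup Y_j). \tag{13}$$

By (11), $R'=R_p$ will prove the lemma. For $j=0$, (13) is vacuous.

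Given $R_{j-1}$, apply Lemma 6(a) to $\ell+\ell_j$. Let $B$ be the lower set, of rank 1, and let $R_j$ be the upper set. Put $\kappa^*=\kappa(L,R_{j-1})$. Since $\kappa(L,R_j)\le\kappa^*$, inequality (13) persists for the earlier terms. It remains to prove

$$\ell(\omega)-\kappa^*\ge r'|\varphi(\omega)| \tag{14}$$

for each admissible $\omega\in R_j\cap Y_j$. If $\kappa^*\le\kappa_j$, this follows from (12).

Suppose that $\kappa^*>\kappa_j$. Then $\ell-\kappa_j\ge r'|\varphi|$ at every admissible routing of $R_{j-1}$. For routings in $Y_1\cup\dots\cup Y_{j-1}$, this follows from the induction hypothesis. For the others, it follows from (12) and the ordering of the terms. Lemma 8 therefore applies to $R_{j-1}$ with $c=\kappa_j$.

By Lemma 5, choose $b^u\in B\cap\Omega_u$ for each $u$. For every $\omega'\in R_{j-1}\cap\Omega_u$, Lemma 8 gives

$$\delta_u(\omega')-\lambda\ell(\omega')\le\delta_u(b^u)+\lambda\ell(b^u)-2\lambda\kappa_j .$$

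Taking maxima and summing over $u$, we obtain

$$(1-6\lambda)\kappa^*\le\sum_u\big(\delta_u(b^u)+\lambda\ell(b^u)-2\lambda\kappa_j\big).$$

On the other hand, the definition of $\kappa_j$ gives

$$(1-6\lambda)\kappa_j\ge\sum_u\big(\delta_u(b^u)-\lambda\ell_j(b^u)\big).$$

By the choice of $B$, and since $\omega\in R_j\cap Y_j$,

$$\ell(b^u)+\ell_j(b^u)\le\ell(\omega)+\ell_j(\omega)\le2\ell(\omega).$$

Combining the last three inequalities yields

$$\kappa^*-\kappa_j\ \le\ \frac{12\lambda}{1-6\lambda}\big(\ell(\omega)-\kappa_j\big)=\frac{24}{T-12}\big(\ell(\omega)-\kappa_j\big).$$

Finally, (12) and $r\le T-12$ give

$$\ell(\omega)-\kappa^*\ge\Big(1-\frac{24}{T-12}\Big)r|\varphi(\omega)|\ge(r-24)|\varphi(\omega)|,$$

which is (14). □

THEOREM 2. *Let $\Phi$ be a model of the fixed charge as in Section 2.2, and let $k\ge k(\Phi)$. Every proof by Operations 2 and 3 that the optimum of the $\Phi$-formulation of $\mathrm{FCP}(n,k)$ exceeds $-M/4$ has size greater than*

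$$\tfrac13\big(2/\sqrt3\big)^n .$$

*In particular, this bound holds for every such proof of optimality.*

*Proof.* Suppose not. By Lemma 4, $P$ has a refutation of size $\Sigma\le\frac13(2/\sqrt3)^n$. Since $m\le3\cdot3^{n/2}$, the set of all routings has rank $\Sigma$.

We descend through the refutation, maintaining a product set $R$ and a number $r$ with two properties. The rank of $R$ is the size of the current subtree, and the current relaxation contains $\mathcal W(R,r)$. At the root, take all routings and $r=T-12$, and apply Lemma 7.

At a branching, apply Lemma 6(b) with the sizes of the child subtrees. It supplies a child and a product subset of the required rank on which that child's inequality holds. The $y$-part of (10) is a convex combination of routings in this subset, so both properties persist.

At a cut, apply Lemma 9. Fewer than $\Sigma$ cuts are met, so at all times

$$r\ge T-12-24\Sigma\ge T-12-8\cdot2^n\ge T/2+24 .$$

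The hypotheses of that lemma therefore hold throughout.

We reach a leaf with $R$ of rank 1. Its relaxation contains the nonempty set $\mathcal W(R,r)$, a contradiction. The last assertion follows because the optimum is zero by Theorem 1. □

COROLLARY 1.

*(a) Algorithm 1 solves $\mathrm{FCP}(n,1)$ with at most $288n+85$ linear programs. Every proof of optimality by Operations 2 and 3 for its standard formulation has size $2^{\Omega(n)}$.*

*(b) Algorithm 1 solves $\mathrm{FCP}(n,n)$ with $O(n^2)$ linear programs. For every fixed model $\Phi$ and all $n\geq k(\Phi)$, every such proof for its $\Phi$-formulation has size $2^{\Omega(n)}$.*

## 6. Discussion of Related Results

Our definition of branch-and-cut is modeled on that of Basu, Conforti, Di Summa and Jiang [2], who compare branching, cutting and their combination. The restriction of disjunctions to integer variables is what they call regularity of a branching scheme.

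The closest lower bounds fall into two groups. The first concerns general branching without cuts. Dadush and Tiwari [8] obtain an exponential bound for a compact mixed-integer system. Dey and Shah [11] obtain one for lot-sizing, which is a fixed-charge problem. Neither result allows cuts in the continuous variables, and the linear description of the lot-sizing hull shows how much such cuts can matter.

The second group uses interpolation. Dash [9] treats split cuts. Gläser and Pfetsch [13] prove a bound of $2^{\Omega(n^{1/6-\epsilon})}$ for general branching on pure integer programs with $n$ variables, where branching also simulates split cuts [2].

Theorem 2 allows general branching and disjunctive cuts together, and its bound is exponential in the number of variables, although not in the encoding length. Its main distinction is that the hard instances are easy for a classical global optimization algorithm. We know of no published separation of that kind.

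Several ingredients have precedents. Köppe, Louveaux and Weismantel [14] and Dash, Günlük and Hildebrand [10] show how auxiliary integer variables can strengthen branching and cutting. New bounds on continuous variables serve as intermediate facts in satisfiability solving for linear arithmetic [16], as they do in Stage 2 above. Slow progress of split cuts in the presence of continuous variables goes back to Cook, Kannan and Schrijver [6]. The networks are permutation branching programs [1]. The estimate in Lemma 5 is a form of Lindsey's lemma (see [5]), and Lemma 6 is the product-set argument used for linear decision lists (see [4]). The points (10) and Lemmas 8 and 9 are what allow these ideas to handle cuts that involve continuous variables.

The results have the following limits.

- The programs are worst-case constructions. Their numbers are large, and their costs and loose variable bounds are chosen to guide Operation 1.
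- Theorem 1 concerns the basic algorithm of [17]. Its optional preprocessing and domain reduction change the intervals, and hence the branching sequence. We have not analyzed them.
- Theorem 2 concerns term-by-term formulations and deductions by Operations 2 and 3. It does not cover dominance or symmetry reductions, or integer variables introduced to suit the particular instance.

## 7. Conclusions

The concave approach to fixed-charge programs cannot in general be reproduced with polynomial overhead by better cuts or better disjunctions on the integer variables. Nor can it be reproduced by any fixed convex model of the individual charge with bounded integer variables. Splitting a continuous interval creates a bound that holds on one side of the split and can be reused many times there. Theorem 2 shows that doing without such splits can cost exponentially many steps. Theorem 1 shows that a published branching rule can find the splits that are needed.

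Two questions remain open. One is whether the same separation holds for the rule of Falk and Soland, which splits at the LP solution. The other is whether it holds for fixed-charge network flow problems with polynomially bounded data.
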